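# The Minimax Sample Complexity of Linear Submodular Maximization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of $f=\sum_{i=1}^d w_iF_i$ over sets of at most $\kappa$ out of $n$ elements. The monotone submodular functions $F_i$ are known, the weights $w_i\ge0$ are unknown, and marginal gains of $f$ are observed with $R$-sub-Gaussian noise. The goal is a set of value at least $(1-1/e)f(OPT)-\epsilon$ with probability $1-\delta$. In the worst case, the known sample bounds are of order $\kappa^2d\min\{d,\kappa\}/\epsilon^2$ or more. We determine the minimax expected number of samples up to a universal constant. For $2\le d\le n$, $n\ge2\kappa$ and small $\epsilon,\delta$, it is
$$\Theta\left(\frac{R^2\kappa^2}{\epsilon^2}\left(d\min\Big\{d,\log\frac{en}{\max\{d,\kappa\}}\Big\}+\min\Big\{d,\frac n\kappa\Big\}\log\frac1\delta\right)\right).$$
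We also prove a gap-dependent bound in which each greedy round resolves marginal gains to accuracy $\epsilon/\sqrt\kappa$, in place of the $\epsilon/\kappa$ required by Chen and Crawford.

## 1 Introduction

Many selection problems in machine learning, such as summarization and recommendation, have objectives with diminishing returns. Write $\Delta f(S,a)=f(S\cup\{a\})-f(S)$. The function $f$ is submodular if $\Delta f(X,a)\ge\Delta f(Y,a)$ whenever $X\subseteq Y$ and $a\notin Y$. It is monotone if all marginal gains are nonnegative. Given exact values of such a function, the greedy algorithm achieves the ratio $1-1/e$ under a cardinality constraint (Nemhauser et al., 1978).

When the objective reflects user preferences, only noisy observations are available, although the components of the objective are often known. Chen and Crawford (2024) studied the following pure exploration version of the model of Yue and Guestrin (2011).

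**Definition 1 (Linear submodular maximization).** An instance has a universe $U=[n]$, a budget $\kappa\le n$, value oracles for monotone submodular functions $F_1,\dots,F_d$, and an unknown vector $w\in\mathbb R^d_{\ge0}$. The objective is $f=\sum_iw_iF_i$, and a sample is a noisy observation of a marginal gain chosen by the algorithm. An algorithm is *$(\epsilon,\delta)$-correct* if, on every instance, it stops almost surely with a set $S$ of size at most $\kappa$, and
$$\Pr\big[f(S)\ge(1-e^{-1})f(OPT)-\epsilon\big]\ge1-\delta,$$
where $OPT$ is an optimal set of size $\kappa$. We denote by $N^*$ the infimum, over such algorithms, of the worst-case expected number of samples.

The algorithm Linear Greedy (LG) of Chen and Crawford identifies an $\epsilon/\kappa$-optimal element in each of $\kappa$ rounds. In the worst case, its bound is of order at least $R^2\kappa^2d^2/\epsilon^2$ for the first round alone. Their static algorithm takes $\tilde O(R^2\kappa^3d/\epsilon^2)$ samples in total. They prove no lower bound. We save a factor $\min\{d,\kappa\}$, up to logarithms, and show that the resulting rate is optimal. Throughout,
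$$r=\min\{d,n\},\qquad \Lambda=\log\frac{en}{\max\{r,\kappa\}},\qquad \nu=\min\Big\{d,\frac n\kappa\Big\}.$$

Our contributions are the following.

(i) We propose Softmax Greedy (SG), which has the approximation guarantee of LG. Its gap-dependent bound truncates the gaps at $\epsilon/\sqrt\kappa$ instead of $\epsilon/\kappa$, and replaces a factor $d$ by logarithms (Theorem 2).

(ii) We propose Certified Greedy (CG), which has the optimal logarithmic terms when $r\ge\Lambda$ (Theorem 3). SG and CG run in polynomial time. In the remaining case $d<\log(en)$, and a static algorithm is optimal and runs in quasi-polynomial time (Theorem 4).

(iii) We prove a matching lower bound for all adaptive algorithms (Theorem 5). This gives our main result (Theorem 6):
$$N^*=\Theta\left(\frac{R^2\kappa^2}{\epsilon^2}\Big(r\min\{r,\Lambda\}+\nu\log\frac1\delta\Big)\right).\tag{1}$$

### 1.1 Related Work

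The closest work is that of Chen and Crawford (2024), and our comparisons refer to its arXiv version. Singla et al. (2016) and Chen et al. (2023) treat noisy marginal gains without linear structure, and also control each greedy decision to accuracy of order $\epsilon/\kappa$. For bounded rewards, Yue and Guestrin (2011) prove regret $\tilde O(d\sqrt{\kappa T})$ over $T$ recommended lists. An average regret of $\epsilon$ then costs $\tilde O(\kappa^2d^2/\epsilon^2)$ samples.

In online submodular maximization, Streeter and Golovin (2008) run a separate experts algorithm for each greedy position. Nikolaou and Terzi (2026) use one distribution for all positions and obtain expected regret $O(\kappa\sqrt{nT\log(n/\kappa)})$ for functions with values in $[0,1]$. This corresponds to $\kappa^2n\log(n/\kappa)/\epsilon^2$ evaluations, so it has the factor $\kappa^2$ but is linear in $n$. Our Lemma 1 is a pathwise form of their linearization inequality, and the same weights occur in the distorted greedy algorithm of Harshaw et al. (2019). Tajdini et al. (2024) prove regret lower bounds against a different, greedy benchmark.

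Best-arm identification in linear bandits was studied by Soare et al. (2014), Xu et al. (2018) and Fiez et al. (2019). The elimination step of SG follows the last of these. For selecting one arm, Maiti et al. (2026) prove upper bounds of the form (1) with $\kappa=1$, and adaptive lower bounds for several structured arm sets. Zhou et al. (2014) study the selection of $\kappa$ out of $n$ independent arms, where the confidence term has the same form as ours. These lower bounds measure additive error against the optimum. Ours must allow a multiplicative loss of $1-1/e$, use nonnegative features and weights, and hold for every $\kappa$.

## 2 Preliminaries

All logarithms are natural. We normalize $F_i(\emptyset)=0$, which loses nothing when $f(\emptyset)\ge0$. A random variable $X$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{tX}\le e^{t^2\sigma^2/2}$ for all real $t$. The query $(S,a)$ returns $\Delta f(S,a)+\xi$, where $\xi$ is $R$-sub-Gaussian given the past, and $R$ is known. Running times count oracle calls and real operations, including solving a monotone scalar equation.

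Our greedy algorithms build $S_0=\emptyset$ and $S_l=S_{l-1}\cup\{a_l\}$ for $l=1,\dots,\kappa$. An element may be chosen twice, in which case its gain is zero. Let $u$ be the uniform distribution on a fixed $OPT$, and define
$$\gamma_l=(1-1/\kappa)^{\kappa-l},\qquad g_l(a)=\gamma_l\,\Delta f(S_{l-1},a),$$
with $0^0=1$. Note that $\gamma_l\le1$.

### 2.1 The linear bandit setting

The query $(S,a)$ is an arm with feature vector $\Delta\mathbf F(S,a)=(\Delta F_i(S,a))_{i\le d}$ and mean $\Delta\mathbf F(S,a)^Tw$. Within round $l$ we write $v_a=\Delta\mathbf F(S_{l-1},a)$. The set $\mathcal X_l$ contains the vectors $v_a$ of rounds $1,\dots,l$.

For a distribution $\pi$ on vectors, let $A(\pi)=\sum_x\pi(x)xx^T$. We put $\|v\|_{A^{-1}}^2=v^TA^+v$ if $v$ is in the range of $A$, and $\infty$ otherwise.

A *spanner* of a finite set of vectors is a list of its members such that every vector of the set is a linear combination of the list, with a coefficient vector of Euclidean norm at most one. If the span has dimension at most $r$, a spanner of length at most $3r$ can be computed in polynomial time (Lemma 12). We always use such a spanner.

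### 2.2 Concentration of the Least-Squares Estimate

A *batch* is a list of queries determined by the past. If its feature vectors are the rows $x_j^T$ of $X$ and its answers form the vector $y$, its estimate is $\hat w=X^+y$.

**Proposition 1.** *Let $v=\sum_jc_jx_j$, with $c$ determined by the past. Given the past, $v^T(\hat w-w)$ is $R\|c\|_2$-sub-Gaussian. In particular, it is $R\|v\|_{(X^TX)^{-1}}$-sub-Gaussian.*

The proof is in Appendix D. We use three standard facts without further comment.

- A $\sigma$-sub-Gaussian $X$ satisfies $\mathbb EX^2\le\sigma^2$ and $\Pr[X>\sigma\sqrt{2b}]\le e^{-b}$.
- A convex combination of $\sigma$-sub-Gaussian variables is $\sigma$-sub-Gaussian, even if they are dependent.
- A sum of $T$ terms, each $\sigma$-sub-Gaussian given its past, is $\sigma\sqrt T$-sub-Gaussian.

## 3 The Softmax Greedy Algorithm

This section presents SG and its gap-dependent guarantee. The starting point is Lemma 1 in Appendix A: for any choice of $a_1,\dots,a_\kappa$,
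$$f(S_\kappa)\ge(1-e^{-1})f(OPT)-\sum_{l=1}^\kappa\big(\langle g_l,u\rangle-g_l(a_l)\big).\tag{2}$$
It therefore suffices to compete, in total, with one distribution $u$ that is the same in all rounds.

**Algorithm overview.** SG keeps one distribution on $U$ for the whole run. A round first eliminates clearly inferior elements and gives each of them a better surviving substitute $\phi(a)$. It then estimates the surviving gains from a fresh batch, updates the distribution multiplicatively, and draws from the updated distribution.

The elimination uses a bound $B\ge\max_af(\{a\})$. The product of the norm bounds assumed by Chen and Crawford is such a bound. Define
$$\tau_j=\frac{2^j\epsilon}{\sqrt\kappa},\qquad\beta_j=\log\frac{4(j+1)^2n^2\kappa}{\delta},\qquad\sigma_j^2=\frac{\tau_j^2}{32\beta_j},\qquad\eta=\frac{8\beta_0}{\epsilon},$$
and let $P$ be the least integer $P\ge0$ with $\tau_P\ge B$. For $V\subseteq U$, let
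$$\rho_l(V)=\min_\pi\max_{a,b\in V}\|v_a-v_b\|^2_{A(\pi)^{-1}},$$
where $\pi$ ranges over distributions on $\mathcal X_l$.

The subroutine $\mathrm{Estimate}(V,\sigma)$ finds a solution $\pi$ of this convex program with value $\rho\le2\rho_l(V)$. By Carathéodory's theorem, its support can be reduced to at most $d^2+1$ vectors. The subroutine samples each $x$ exactly $\lceil\pi(x)\rho R^2/\sigma^2\rceil$ times and returns the estimate of this batch.

> **Algorithm 1: Softmax Greedy (SG)**
>
> Let $p_1$ be uniform on $U$. For $l=1,\dots,\kappa$:
>
> 1. Set $V\gets U$, and $\phi(a)\gets a$ for all $a$.
> 2. For $j=P,P-1,\dots,1$ (phase $j$):
>    - Set $\hat w\gets\mathrm{Estimate}(V,\sigma_j)$ and $b\gets\arg\max_{a\in V}v_a^T\hat w$.
>    - Remove from $V$ every $a$ with $(v_b-v_a)^T\hat w>\tau_j/4$.
>    - Set $\phi(a)\gets b$ for every $a\in U$ with $\phi(a)\notin V$.
> 3. (Phase 0.) Set $\hat w\gets\mathrm{Estimate}(V,\sigma_0)$ and $p_{l+1}(a)\propto p_l(a)\exp(\eta\gamma_lv_{\phi(a)}^T\hat w)$.
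> 4. Draw $c_l\sim p_{l+1}$ and set $a_l\gets\phi(c_l)$.
>
> Return $S_\kappa$.

**Technical challenges.** Choosing the largest estimate creates a selection bias, and this bias can accumulate linearly over the rounds. Softmax selection from the current gains alone, as in private greedy algorithms (Gupta et al., 2010), also pays an entropy cost in every round. Carrying the weights forward pays that cost once, and the remaining noise grows only as $\sqrt\kappa$.

A second difficulty is that the gains may be much larger than the noise, so a standard regret bound would depend on the scale of $f$. We update before drawing, as in the be-the-leader argument (Kalai and Vempala, 2005). The true gains then cancel exactly in an exponential moment (Lemma 2).

**Theoretical guarantees.** Let $\Delta_{l,a}=\max_b(v_b-v_a)^Tw$ be the gap of $a$ in round $l$, and define
$$H_l(\tau)=\min_\pi\max_{a,b\in U}\frac{\|v_a-v_b\|^2_{A(\pi)^{-1}}}{\max\{\tau,\Delta_{l,a},\Delta_{l,b}\}^2},$$
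where $\pi$ again ranges over distributions on $\mathcal X_l$. The next theorem is proved in Appendix A.

**Theorem 2.** *With probability at least $1-\delta$, SG satisfies both of the following.*

1. *Its output has value at least $(1-e^{-1})f(OPT)-\epsilon$.*
2. *Every round $l$ takes at most*
$$\sum_{j=0}^P\left(64R^2\beta_j\min\Big\{H_l(\epsilon/\sqrt\kappa),\ \frac{12r\kappa}{4^j\epsilon^2}\Big\}+d^2+1\right)$$
*samples. Hence the whole run takes $O\big(R^2\kappa^2r\epsilon^{-2}\log(2n/\delta)+\kappa d^2(P+1)\big)$ samples.*

Before its discount for reused samples, the bound for round $l$ of LG has leading term $R^2H^{(l)}_\epsilon(\log\frac1\delta+d\log M^{(l)})$, in the notation of Chen and Crawford. Appendix A.2 shows that
$$H_l(\epsilon/\sqrt\kappa)\le H_l(\epsilon/\kappa)\le H_\epsilon^{(l)}.$$
The first inequality gains exactly a factor $\kappa$ when all gaps are at most $\epsilon/\kappa$. In addition, the factor $\log\frac1\delta+d\log M^{(l)}$ is replaced by $\sum_j\beta_j$, which does not involve $d$.

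LG can still be cheaper on particular instances. Appendix A.2 therefore also combines the two routines so that each round costs at most twice the cheaper one.

## 4 Certified Greedy with Adaptive Allocation

Theorem 2 differs from (1) in three ways:

- It has $\log n$ in place of $\Lambda$.
- It multiplies $\log(1/\delta)$ by $r$ rather than $\nu$.
- It does not improve when $d<\Lambda$.

CG removes the first two differences, and a static algorithm removes the third. Neither needs a bound on $w$ or on the scale of $f$.

CG replaces the softmax by the distribution
$$\mathsf p(\theta)(a)=\frac1{r\,(e^{\mu-\theta(a)}-1)^2},\qquad\theta\in\mathbb R^n,$$
where $\mu>\max_a\theta(a)$ is the unique number that makes the total mass one. Well below mass $1/r$, this behaves like exponential weights. Well above $1/r$, it behaves like the polynomial weights that Audibert and Bubeck (2009) used to remove a logarithm from bandit regret. Heavy elements are more sensitive to noise, so CG gives them extra samples.

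CG also tests each candidate solution and restarts if the test fails, following the explore-and-verify principle of Karnin (2016). The validity of the test depends on only two scalar errors. Only these need confidence $1-\delta$, which leads to the coefficient $\nu$.

Set $\epsilon_0=\epsilon/50$, $\eta=\Lambda/\epsilon_0$, $J=\lceil128\Lambda\log(50n)/\kappa\rceil$, and
$$k_1=\Big\lceil\frac{4R^2\kappa\Lambda}{J\epsilon_0^2}\Big\rceil,\qquad k_2=\Big\lceil\frac{R^2\kappa}{\epsilon_0^2}\Big\rceil,\qquad k_3=\Big\lceil\frac{2R^2\kappa\log(8/\delta)}{\epsilon_0^2}\Big\rceil.$$
In each round, CG computes a spanner of $\{v_a\}_{a\in U}$. For a distribution $x$ on $U$, $\mathrm{Batch}(x)$ has three parts.

- (a) Sample each spanner member $k_1$ times.
- (b) Sample each $v_a$ with $x(a)>1/r$ exactly $\lceil rk_1x(a)\rceil$ times.
- (c) If $d\le n/\kappa$, sample each spanner member $\lceil k_3/J\rceil$ times. Otherwise, sample each $v_a$ exactly $\lceil k_3/(J\kappa)\rceil$ times.

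For $G\in\mathbb R^n$, let $\mathrm{top}(G)$ be the average of its $\kappa$ largest entries.

> **Algorithm 2: Certified Greedy (CG)**
>
> Repeat the following pass, with fresh samples, until a set is accepted.
>
> 1. Set $G\gets0\in\mathbb R^n$ and $S_0\gets\emptyset$.
> 2. For $l=1,\dots,\kappa$:
>    - Repeat $J$ times: obtain $\hat w$ from $\mathrm{Batch}(\mathsf p(\eta G))$, add $\gamma_lv_a^T\hat w/J$ to every $G(a)$, and record the new $\mathsf p(\eta G)$.
>    - Let $\bar p_l$ be the average of these $J$ recorded distributions.
>    - Obtain $\tilde w$ from a batch with $k_2$ samples of each spanner member.
>    - Draw $a_l$ with probability proportional to $\bar p_l(a)\exp(\gamma_lv_a^T\tilde w/\epsilon_0)$.
> 3. For each $l$, let $\bar y_l$ be the mean of $k_3$ samples of $(S_{l-1},a_l)$. Set $\hat W=\sum_l\gamma_l\bar y_l$.
> 4. Accept $S_\kappa$ if $\hat W\ge\mathrm{top}(G)-45\epsilon_0$.

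**Theorem 3.** *CG satisfies both of the following.*

1. *It is $(\epsilon,\delta)$-correct, makes at most two passes in expectation, and each pass takes polynomial time.*
2. *The number of samples in a pass is always*
$$O\left(\frac{R^2\kappa^2}{\epsilon^2}\Big(r\Lambda+\nu\log\frac2\delta\Big)+\kappa r(\kappa+\Lambda\log n)\right).$$

For small $d$, we compute the greedy solutions for a grid of weight vectors and compare them with one batch.

**Theorem 4.** *There is an $(\epsilon,\delta)$-correct nonadaptive algorithm that takes at most $3d\lceil32R^2\kappa^2\epsilon^{-2}(2d+\log\frac1\delta)\rceil$ samples. Its running time is $(2\kappa d)^{O(d)}$ times a polynomial.*

Both theorems are proved in Appendix B.

## 5 Lower Bound and the Minimax Rate

The lower bound holds already for modular functions. Its proof is in Appendix C.

**Theorem 5.** *There is a universal constant $c>0$ with the following property. Let $d\ge2$, $n\ge2\kappa$, $\epsilon>0$ and $0<\delta\le1/10$. For every $(\epsilon,\delta)$-correct algorithm, some instance with modular $F_i$ and independent $\mathcal N(0,R^2)$ noise requires an expected number of samples at least*
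$$c\,\frac{R^2\kappa^2}{\epsilon^2}\Big(r\min\{r,\Lambda\}+\nu\log\frac1\delta\Big).$$

The hard instances satisfy $\|w\|_2\max_a\|\Delta\mathbf F(\emptyset,a)\|_2=O(\epsilon/\sqrt\kappa)$. So fixed norm bounds on the weights and features do not help once $\epsilon$ is small.

**Theorem 6 (Main result).** *Let $d\ge2$, $n\ge2\kappa$, $0<\delta\le1/10$ and $0<\epsilon\le R\min\{1,\sqrt{\kappa/\log n}\}$. Then (1) holds with universal constants.*

*Proof.* Theorem 5 gives the lower bound. If $r\ge\Lambda$, use Theorem 3, whose last term is absorbed by the assumption on $\epsilon$. If $r<\Lambda$, then $r<\log(en/\kappa)\le n/\kappa$. Hence $r=d=\nu$, and Theorem 4 gives the upper bound. ∎

We leave open whether (1) can be attained in polynomial time for all $d<\Lambda$. In that range CG is within a factor $O(\Lambda/d)$ of optimal. Our lower bound concerns samples of marginal gains, and does not cover direct noisy evaluations of large sets.

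# Appendix

## A Appendix for Section 3

We first prove two lemmas used by both SG and CG. We then prove Theorem 2 and compare it with LG.

**Lemma 1.** *Inequality (2) holds for all $a_1,\dots,a_\kappa$, even with $1-(1-1/\kappa)^\kappa$ in place of $1-e^{-1}$.*

*Proof.* Monotonicity and submodularity give $\sum_{a\in OPT}\Delta f(S_{l-1},a)\ge f(OPT)-f(S_{l-1})$. Therefore
$$\langle g_l,u\rangle-g_l(a_l)\ge\frac{\gamma_l}{\kappa}f(OPT)+\gamma_l\Big(1-\frac1\kappa\Big)f(S_{l-1})-\gamma_lf(S_l).$$
Sum over $l$. The last two terms telescope to $-f(S_\kappa)$, and $\sum_l\gamma_l/\kappa=1-(1-1/\kappa)^\kappa$. ∎

**Lemma 2.** *For $l=1,\dots,\kappa$, let a distribution $p_l$ and a vector $y_l\in\mathbb R^n$ be determined by the past. Suppose that every coordinate of $\hat y_l-y_l$ is $\sigma$-sub-Gaussian given the past. Fix $\eta>0$, put $Z_l=\sum_ap_l(a)e^{\eta\hat y_l(a)}$, and draw $c_l=a$ with probability $p_l(a)e^{\eta\hat y_l(a)}/Z_l$. Then, with probability at least $1-e^{-b}$,*
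$$\sum_{l=1}^\kappa\Big(\frac{\log Z_l}\eta-y_l(c_l)\Big)\le\frac{\eta\kappa\sigma^2}2+\frac b\eta.$$

*Proof.* Averaging first over $c_l$ and then over $\hat y_l$,
$$\mathbb E\big[Z_le^{-\eta y_l(c_l)}\mid\text{past}\big]=\sum_ap_l(a)\,\mathbb E\big[e^{\eta(\hat y_l(a)-y_l(a))}\mid\text{past}\big]\le e^{\eta^2\sigma^2/2}.$$
So $\prod_lZ_le^{-\eta y_l(c_l)}$ has expectation at most $e^{\kappa\eta^2\sigma^2/2}$. Apply Markov's inequality. ∎

### A.1 Proof of Theorem 2

A call to $\mathrm{Estimate}(V,\sigma)$ takes at most $2\rho_l(V)R^2/\sigma^2+d^2+1$ samples. Its matrix $X^TX$ dominates $(\rho R^2/\sigma^2)A(\pi)$. By Proposition 1, $(v_a-v_b)^T(\hat w-w)$ is $\sigma$-sub-Gaussian for all $a,b\in V$.

Let $\mathcal E$ be the event that these errors are at most $\tau_j/4$ for all ordered pairs in $V$, in all rounds and all phases $j\ge1$. Since $\tau_j/4=\sigma_j\sqrt{2\beta_j}$,
$$\Pr[\mathcal E^c]\le\kappa n^2\sum_{j\ge1}e^{-\beta_j}\le\delta/4.$$

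**Lemma 3.** *On $\mathcal E$, at the start of every phase $j\ge0$, the set $V$ contains a best element and all its gaps are at most $\tau_j$. Moreover, $v_{\phi(a)}^Tw\ge v_a^Tw$ for all $a\in U$.*

*Proof.* The claims hold for $j=P$ because all gains lie in $[0,B]$. On $\mathcal E$, an element removed in phase $j$ has strictly smaller gain than $b$. So a best element $a^*$ survives, and redirecting $\phi$ only increases gains. Every survivor $a$ satisfies
$$(v_{a^*}-v_a)^Tw\le(v_b-v_a)^T\hat w+\tau_j/4\le\tau_j/2=\tau_{j-1}.\qquad∎$$

*Sample bound.* Lemma 3 gives $\rho_l(V)\le\tau_j^2H_l(\tau_0)$ in phase $j$. The uniform distribution $\pi$ on a spanner of $\{v_a\}$ has $\|v_a\|^2_{A(\pi)^{-1}}\le3r$, so also $\rho_l(V)\le12r$. Substituting these bounds into the cost of Estimate proves item 2.

*Approximation.* In phase 0 of round $l$, fix any $b\in V$ before sampling, and set
$$y_l(a)=\gamma_l(v_{\phi(a)}-v_b)^Tw,\qquad\hat y_l(a)=\gamma_l(v_{\phi(a)}-v_b)^T\hat w.$$
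We always have $\phi(U)\subseteq V$, and subtracting a constant from all exponents does not change $p_{l+1}$. So Lemma 2 applies with $\sigma=\sigma_0$, without conditioning on $\mathcal E$. The normalizers telescope, and Jensen's inequality gives
$$\prod_lZ_l=\frac1n\sum_ae^{\eta\sum_l\hat y_l(a)}\ge\frac\kappa n\,e^{\eta\sum_l\langle\hat y_l,u\rangle}.$$
Hence, except with probability $\delta/4$,
$$\sum_l\big(\langle\hat y_l,u\rangle-y_l(c_l)\big)\le\frac{\log(n/\kappa)+\log(4/\delta)}\eta+\frac{\eta\kappa\sigma_0^2}2\le\frac\epsilon8+\frac\epsilon8.$$
Except with probability $\delta/4$, we also have $\sum_l\langle y_l-\hat y_l,u\rangle\le\sigma_0\sqrt{2\kappa\beta_0}=\epsilon/4$. On $\mathcal E$, Lemma 3 gives
$$\langle g_l,u\rangle-g_l(a_l)\le\langle y_l,u\rangle-y_l(c_l).$$
Thus, with probability at least $1-3\delta/4$, the event $\mathcal E$ holds and the sum in (2) is at most $\epsilon/2$. ∎

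### A.2 Comparison with Linear Greedy

Chen and Crawford define $H^{(l)}_\epsilon=\sum_xh_x$, where $x$ ranges over the marginal vectors of rounds $1,\dots,l$ and
$$h_x=\max_{a,b}\frac{p^*_{ab}(x)\rho_{ab}}{m_{ab}^2},\qquad m_{ab}=\max\Big\{\frac\epsilon\kappa,\frac{\max\{\Delta_{l,a},\Delta_{l,b}\}+\epsilon/\kappa}3\Big\}.$$
Here, as in their proof, $p^*_{ab}$ is a distribution with $\|v_a-v_b\|^2_{A(p^*_{ab})^{-1}}\le\rho_{ab}$.

Take $\pi=h/H_\epsilon^{(l)}$. Then $A(\pi)\succeq\rho_{ab}A(p^*_{ab})/(H^{(l)}_\epsilon m_{ab}^2)$, so $\|v_a-v_b\|^2_{A(\pi)^{-1}}\le H_\epsilon^{(l)}m_{ab}^2$. Since $m_{ab}\le\max\{\epsilon/\kappa,\Delta_{l,a},\Delta_{l,b}\}$, we obtain $H_l(\epsilon/\kappa)\le H_\epsilon^{(l)}$.

To combine the algorithms, run the selection routine of LG on the current set $S_{l-1}$, with its own samples and parameters $\epsilon/2$ and $\delta/4$. Before each batch of SG, grant that routine as many samples as the batch will take. If it stops, add its element, put $p_{l+1}=p_l$, and end the round. The round then costs at most twice the cheaper routine.

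The stopping rule of LG rests on a confidence ellipsoid that holds at all times (Abbasi-Yadkori et al., 2011, Theorem 2). So, except with probability $\delta/4$, every element it returns is $\epsilon/(2\kappa)$-optimal, whichever sets arise. Put $y_l=\hat y_l=0$ in these rounds. The proof in A.1 bounds the contribution of the other rounds to (2) by $\epsilon/2$, and these rounds add at most $\epsilon/2$. The combination is therefore $(\epsilon,\delta)$-correct.

## B Appendix for Section 4

We first analyze the potential behind $\mathsf p$, and then prove Theorems 3 and 4.

### B.1 The potential function

Define
$$h(y)=\int_0^y\log\big(1+(rs)^{-1/2}\big)\,ds,\qquad\Phi(\theta)=\max_p\Big\{\langle\theta,p\rangle+\sum_ah(p(a))\Big\},$$
where $p$ ranges over distributions on $U$.

**Lemma 4.** *The maximum is attained at $x=\mathsf p(\theta)$. Moreover:*

1. *$\Phi(0)-\kappa h(1/\kappa)\le2\Lambda$.*
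2. *Let $s_a=1+\sqrt{rx(a)}$. If $s_a|z(a)|\le1/4$ for all $a$, then*
$$\Phi(\theta+z)\le\Phi(\theta)+\langle x,z\rangle+4\sum_ax(a)s_az(a)^2.$$

*Proof.* The derivative $h'$ decreases from $\infty$ to $0$, and its inverse is $\varphi(t)=r^{-1}(e^t-1)^{-2}$. For $t>0$, let $h^*(t)=\max_{y\ge0}\{h(y)-ty\}$. This maximum is attained at $\varphi(t)$, and
$$(h^*)'(t)=-\varphi(t),\qquad(h^*)''(t)=\frac{2e^{-2t}}{r(1-e^{-t})^3}.$$
Put $t_a=\mu-\theta(a)$, so that $x(a)=\varphi(t_a)$. If $z(a)<t_a$ for all $a$, every distribution $p$ satisfies
$$\langle\theta+z,p\rangle+\sum_ah(p(a))\le\mu+\sum_ah^*(t_a-z(a)).\tag{3}$$
Equality holds for $z=0$ and $p=x$. Thus $x$ is a maximizer, and $\Phi(\theta)=\mu+\sum_ah^*(t_a)$.

For item 1, note that $0\le h'(s)-h'(y)\le\frac12\log(y/s)$ for $0<s\le y$. Integration gives $yh'(y)\le h(y)\le yh'(y)+y/2$. Since $\Phi(0)=nh(1/n)$ and $\Lambda\ge1$,
$$\Phi(0)-\kappa h(1/\kappa)\le\frac12+\log\frac{\sqrt r+\sqrt n}{\sqrt r+\sqrt\kappa}\le\log2+\frac\Lambda2\le2\Lambda.$$

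For item 2, direct substitution gives $1-e^{-t_a}=1/s_a$ and $(h^*)''(t_a)=2x(a)s_a$. In particular, $t_a\ge1/s_a$. If $|t-t_a|\le1/(4s_a)$, then
$$t>0,\qquad1-e^{-t}\ge\frac3{4s_a},\qquad e^{-2t}\le e^{1/2}e^{-2t_a}.$$
Consequently $(h^*)''(t)\le e^{1/2}(4/3)^3\cdot2x(a)s_a\le8x(a)s_a$. Apply Taylor's theorem to each term on the right of (3). ∎

### B.2 Proof of Theorem 3

Fix a pass and condition on all earlier passes. Put $W=\sum_lg_l(a_l)$ and $T=\kappa J$. Number the calls to Batch by $t=1,\dots,T$. If call $t$ belongs to round $l$, let $\xi_t(a)=\gamma_lv_a^T(\hat w-w)$. At the end of the pass,
$$G=\sum_lg_l+\frac1J\sum_t\xi_t.$$

**Lemma 5.** *Each of the following events has probability at most $\delta/8$:*
$$\langle G,u\rangle<\sum_l\langle g_l,u\rangle-\epsilon_0,\qquad\hat W>W+\epsilon_0,\qquad\hat W<W-\epsilon_0.$$

*Proof.* The vector $\frac1\kappa\sum_{a\in OPT}v_a$ is a combination of the queries in part (c) with squared coefficient norm at most $J/k_3$. If $d\le n/\kappa$, this follows by averaging the spanner representations and splitting each coefficient over the repetitions. Otherwise, it is the average of at least $k_3/J$ queries, namely those of the elements of $OPT$.

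By Proposition 1, $\langle\xi_t,u\rangle$ is conditionally $R\sqrt{J/k_3}$-sub-Gaussian. So $J^{-1}\sum_t\langle\xi_t,u\rangle$ is $R\sqrt{\kappa/k_3}$-sub-Gaussian. The same holds for $\hat W-W$. The choice of $k_3$ gives the three bounds. ∎

**Lemma 6.** *With probability at least $3/4$, $\mathrm{top}(G)\le W+44\epsilon_0$.*

*Proof.* Let $\theta_t$ be the value of $\eta G$ after update $t$, with $\theta_0=0$. Write
$$x_t=\mathsf p(\theta_{t-1}),\qquad s_{t,a}=1+\sqrt{rx_t(a)},\qquad z_t=\eta\xi_t/J.$$
By parts (a) and (b), $\xi_t(a)$ is conditionally sub-Gaussian with squared parameter $R^2/(k_1\max\{1,rx_t(a)\})$. Since $s_{t,a}^2\le4\max\{1,rx_t(a)\}$, the squared parameter of $s_{t,a}z_t(a)$ is at most
$$\frac{4R^2\eta^2}{k_1J^2}\le\frac\Lambda T.$$
As $s_{t,a}\ge1$, the same bound holds for $z_t(a)$. We draw three conclusions.

First, $s_{t,a}|z_t(a)|\le1/4$ for all $t$ and $a$, except with probability
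$$2nTe^{-T/(32\Lambda)}\le128n\Lambda e^{-T/(64\Lambda)}\le\frac{128n\Lambda}{2500n^2}\le0.052.$$
Here we used $T\le64\Lambda e^{T/(64\Lambda)}$, $T\ge128\Lambda\log(50n)$ and $\Lambda\le n$.

Second, $\sum_t\langle x_t,z_t\rangle$ is $\sqrt\Lambda$-sub-Gaussian. So it is at most $3\Lambda$, except with probability $e^{-4.5}$.

Third, $4\sum_{t,a}x_t(a)s_{t,a}z_t(a)^2$ has expectation at most $4\Lambda$. So it is at most $32\Lambda$, except with probability $1/8$.

In round $l$ we have $\theta_t=\theta_{t-1}+z_t+\eta g_l/J$. Using $\mathsf p(\theta_t)$ as a feasible point in the definition of $\Phi(\theta_{t-1}+z_t)$ gives
$$\Phi(\theta_t)\le\Phi(\theta_{t-1}+z_t)+\frac\eta J\langle\mathsf p(\theta_t),g_l\rangle.$$
On the three events above, Lemma 4(2) and summation over $t$ yield
$$\Phi(\eta G)\le\Phi(0)+35\Lambda+\eta\sum_l\langle\bar p_l,g_l\rangle.$$
The uniform distribution on the $\kappa$ largest entries of $G$ shows that $\Phi(\eta G)\ge\eta\,\mathrm{top}(G)+\kappa h(1/\kappa)$. By Lemma 4(1),
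$$\mathrm{top}(G)\le\sum_l\langle\bar p_l,g_l\rangle+37\epsilon_0.\tag{4}$$

It remains to account for the draws of $a_l$. Let $\tilde g_l(a)=\gamma_lv_a^T\tilde w$. Every coordinate of $\tilde g_l-g_l$ is conditionally $\epsilon_0/\sqrt\kappa$-sub-Gaussian. Apply Lemma 2 to $\bar p_l,g_l,\tilde g_l$, with rate $1/\epsilon_0$ and $b=3.5$. Jensen's inequality gives $\epsilon_0\log Z_l\ge\langle\bar p_l,\tilde g_l\rangle$. So, except with probability $e^{-3.5}$,
$$\sum_l\langle\bar p_l,\tilde g_l\rangle\le W+4\epsilon_0.$$
Also $\sum_l\langle\bar p_l,g_l-\tilde g_l\rangle\le3\epsilon_0$, except with probability $e^{-4.5}$. Together with (4), these bounds prove the claim. The total failure probability is at most $0.052+1/8+2e^{-4.5}+e^{-3.5}<1/4$. ∎

*Correctness.* By Lemmas 5 and 6, a pass accepts with probability at least $3/4-\delta/8>1/2$. So the expected number of passes is at most two. If a pass accepts and neither of the first two events of Lemma 5 occurs, then
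$$\sum_l\langle g_l,u\rangle\le\mathrm{top}(G)+\epsilon_0\le\hat W+46\epsilon_0\le W+47\epsilon_0.$$
Lemma 1 then gives the required value. Hence each pass accepts a bad set with conditional probability at most $\delta/4$, and the total error probability is at most $\delta/2$.

*Sample bound.* Parts (a), (b) and (c) take at most $3rk_1$, $2rk_1$ and $3\nu k_3/J+3\kappa\nu$ samples, respectively. A pass therefore takes at most
$$5rTk_1+3\nu\kappa k_3+3\kappa\nu T+3r\kappa k_2+\kappa k_3$$
samples. The claim follows from $Tk_1\le T+4R^2\kappa^2\Lambda/\epsilon_0^2$, $T\le\kappa+128\Lambda\log(50n)$ and $1\le\nu\le r$. ∎

### B.3 Static allocation: proof of Theorem 4

Let $b_i=\max_aF_i(\{a\})$. A function with $b_i=0$ vanishes and can be discarded. Put
$$Q=8\kappa^2d,\qquad k=\big\lceil32R^2\kappa^2\epsilon^{-2}(2d+\log(1/\delta))\big\rceil.$$
For each $z\in\{0,\dots,Q\}^d$, run the exact greedy algorithm on $\sum_iz_iF_i/b_i$, and call its output a *candidate*. Compute a spanner of the marginal vectors of all additions made in these runs. Sample each member $k$ times, and return the candidate that maximizes $\sum_i\hat w_iF_i(S)$.

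We first show that some candidate has value at least $(1-e^{-1})f(OPT)$. Let $M=\max_iw_ib_i\le f(OPT)$. We may assume $M>0$, since otherwise $f=0$. Take $z_i=\lfloor Qw_ib_i/M\rfloor$ and $f'=(M/Q)\sum_iz_iF_i/b_i$. Every feasible $S$ has $F_i(S)\le\kappa b_i$, so
$$0\le f(S)-f'(S)\le d\kappa M/Q\le f(OPT)/(8\kappa).$$
By Lemma 1 applied to $f'$, the candidate for $z$ has value at least $\big(1-(1-\frac1\kappa)^\kappa-\frac1{8\kappa}\big)f(OPT)$. This suffices, because
$$(1-1/\kappa)^\kappa\le e^{-1-1/(2\kappa)}\le e^{-1}\Big(1-\frac3{8\kappa}\Big)\le e^{-1}-\frac1{8\kappa}.$$

Next, let $\xi$ be the noise vector of the batch and let $\Pi=XX^+$, a projection of rank at most $d$. The unit sphere of its range has a $1/2$-net of size at most $5^d$. A union bound gives $\|\Pi\xi\|_2^2\le8R^2(2d+\log\frac1\delta)$ with probability at least $1-\delta$.

Each collected marginal vector is $X^Tc$ with $\|c\|_2\le k^{-1/2}$. By (7) in Appendix D, its estimation error is then at most $\epsilon/(2\kappa)$ in absolute value. So all candidates are estimated within $\epsilon/2$, and the output is within $\epsilon$ of the best candidate. ∎

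## C Appendix for Section 5

We first prove the confidence term. We then reduce the other term to a search problem and construct hard instances of that problem.

By scaling, assume $R=1$. Put $\zeta=100\epsilon/\kappa$, and let $N$ be the number of samples. All functions below are modular, so we specify them by one feature vector per element. Unused elements and coordinates are zero. Every instance has $f(OPT)\ge\kappa\zeta$, so a correct output has value at least $0.62f(OPT)$.

### C.1 The confidence term

The following argument adapts the standard one for independent arms (Mannor and Tsitsiklis, 2004).

**Lemma 7.** *Some instance has $\mathbb EN=\Omega(\nu\zeta^{-2}\log(1/\delta))$.*

*Proof.* Form $K=\lfloor\nu\rfloor\ge2$ groups of $\kappa$ elements, and give group $i$ the feature vector $e_i$. Let $E$ be the event that the output contains at least $0.62\kappa$ elements of group 1. Under $w=\zeta e_1$, we have $\Pr[E]\ge1-\delta$.

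Under $w=\zeta e_1+3\zeta e_i$ with $i\ge2$, an output in $E$ has value at most $1.76\kappa\zeta$. This is less than $0.62\cdot3\kappa\zeta$, so $\Pr[E]\le\delta$.

Let $N_i$ count the queries with feature vector $e_i$. Under $w=\zeta e_1$, Lemma 13 gives
$$\frac{9\zeta^2}2\,\mathbb EN_i\ge\log\frac1{2.4\delta}\ge\frac12\log\frac1\delta.$$
Sum over $i=2,\dots,K$, and use $K-1\ge\nu/3$. ∎

### C.2 Reduction to a search problem

**Definition 2.** Vectors $x_c,y_c\in\mathbb R^D_{\ge0}$, for $c\in[K]$, form an *$m$-hard system* if there are $\alpha_0,\alpha_1,\alpha_2\ge0$ with sum at most $0.55$ such that the following hold.

1. $x_c^Ty_c=\zeta$, and $x_a^Ty_c\le\alpha_0\zeta$ for $a\ne c$.
2. Let $C$ be uniform on $[K]$, and let a query $a$ return $x_a^Ty_C$ plus independent $\mathcal N(0,1)$ noise. Every randomized procedure that makes at most $m$ adaptive queries and outputs $Y\in[0,1]^K$ satisfies
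$$\mathbb EY_C\le\alpha_1\,\mathbb E\sum_cY_c+\alpha_2.$$

**Lemma 8.** *Suppose an $m$-hard system has $K\le n/\kappa$, and let $q$ be an integer with $1\le q\le\min\{\kappa,d/D\}$. Then some instance has $\mathbb EN\ge qm/250$.*

*Proof.* Write $\kappa=\kappa_1+\dots+\kappa_q$ with positive integers $\kappa_j\le2\kappa/q$. Take $q$ disjoint blocks of $D$ coordinates. For each $(j,c)$, create $\kappa_j$ elements whose feature vector is $x_c$ on block $j$ and zero elsewhere. This uses $K\kappa\le n$ elements. Let $w$ equal $y_{C_j}$ on block $j$, where the $C_j$ are independent and uniform. Then $f(OPT)=\kappa\zeta$.

Let $Y_{j,c}$ be the fraction of the elements of type $(j,c)$ that lie in the output $S$. Then
$$\sum_{j,c}\kappa_jY_{j,c}\le\kappa,\qquad f(S)\le\alpha_0\kappa\zeta+\zeta\sum_j\kappa_jY_{j,C_j}.$$

Let $N_j$ count the queries with a nonzero feature vector on block $j$. A search procedure can simulate the algorithm, using its own queries for block $j$ and generating all other answers itself. It outputs zero if more than $m$ queries are requested, and $(Y_{j,c})_c$ otherwise. Hardness and Markov's inequality give
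$$\mathbb EY_{j,C_j}\le\alpha_1\,\mathbb E\sum_cY_{j,c}+\alpha_2+\frac{\mathbb EN_j}m.$$
Multiply by $\kappa_j/\kappa$ and sum over $j$. Correctness implies $\mathbb Ef(S)\ge0.9\cdot0.62\kappa\zeta$, so
$$0.558\le0.55+\frac{2\,\mathbb EN}{qm}.$$
The bound thus holds on average over $C_1,\dots,C_q$, and hence for some choice of them. ∎

The first hard system uses the argument of Auer et al. (2002).

**Lemma 9.** *For $D=K\ge2$, the vectors $x_c=e_c$ and $y_c=\zeta e_c$ form an $m$-hard system with $m=K/(400\zeta^2)$.*

*Proof.* Let $\mathbb P_c$ be the law given $C=c$, and $\mathbb P_0$ the law when all means are zero. The chain rule gives
$$\frac1K\sum_c\mathrm{KL}(\mathbb P_0\|\mathbb P_c)\le\frac{m\zeta^2}{2K}=\frac1{800}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_0$ and $\mathbb P_c$ is at most $1/40$. Using this twice,
$$\mathbb EY_C\le\frac1K\mathbb E_0\sum_cY_c+\frac1{40}\le\frac1K\mathbb E\sum_cY_c+\frac1{20}.$$
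Take $(\alpha_0,\alpha_1,\alpha_2)=(0,1/2,1/20)$. ∎

### C.3 A hard system with a logarithmic factor

Let $\lambda_0$ be a sufficiently large universal constant. In this subsection, $\lambda_0\le\lambda\le2^{-19}D$ and $K=\lceil De^{4\lambda}\rceil$. We need a code in which no direction correlates strongly with many codewords.

**Lemma 10.** *There are $b_1,\dots,b_K\in\{0,1\}^D$ with $\|b_c\|_1\ge D/32$ and $b_a^Tb_c\le D/128$ for $a\ne c$, such that the vectors $z_c=b_c-\mathbf 1/16$ satisfy*
$$\sup_{\|v\|_2\le1}\frac1K\sum_c\big(v^Tz_c-\sqrt\lambda\big)_+\le2e^{-2\lambda}.\tag{5}$$

*Proof.* Choose all entries independently, each equal to one with probability $1/16$. By Hoeffding's inequality, one of the first two properties fails with probability at most
$$K^2e^{-2^{-15}D}\le4D^2e^{-2^{-16}D}.$$
This is below $1/4$ because $D\ge2^{19}\lambda_0$.

For fixed $\|v\|_2\le1$, Hoeffding's inequality also gives
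$$\mathbb E\big(v^Tz_c-\sqrt\lambda\big)_+\le\int_{\sqrt\lambda}^\infty e^{-2t^2}dt\le\tfrac14e^{-2\lambda}.$$
Since $\mathbb E\|z_c\|_2^2\le D/16$, Lemma 14 bounds the expectation of the left side of (5) by $\frac14e^{-2\lambda}+\frac12\sqrt{D/K}\le e^{-2\lambda}$. By Markov's inequality, (5) holds with probability at least $1/2$. So some outcome has all three properties. ∎

**Lemma 11.** *The vectors $x_c=b_c/\|b_c\|_1$ and $y_c=\zeta b_c$ form an $m$-hard system with $m=D\lambda/(2048\zeta^2)$.*

*Proof.* The first condition of Definition 2 holds with $\alpha_0=1/4$. Also $\|x_c\|_2^2\le32/D$. For the second condition, we show that the likelihood ratio of the true index rarely becomes large. We may assume that the procedure makes exactly $T=\lfloor m\rfloor$ queries.

*Likelihood ratios.* We embed the noise in continuous time so that likelihood ratios have no jumps. Let $y_0=\zeta\mathbf 1/16$, and let $\mathsf B$ be a standard Brownian motion under $\mathbb P_0$, independent of the procedure's random seed. The answer to the $i$-th query $a_i$ is $x_{a_i}^Ty_0+\mathsf B_i-\mathsf B_{i-1}$. Put $x(t)=x_{a_i}$ for $t\in(i-1,i]$, and define
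$$M_t=\zeta\int_0^tx(s)\,d\mathsf B_s,\qquad V_t=\zeta^2\int_0^tx(s)x(s)^Tds,\qquad\ell^c_t=z_c^TM_t-\tfrac12z_c^TV_tz_c.$$
The integrand is bounded and predictable. By Girsanov's theorem, under $d\mathbb P_c=e^{\ell^c_T}d\mathbb P_0$ the process $\mathsf B$ has drift $x(t)^T(y_c-y_0)$. So $\mathbb P_c$ describes the search problem given $C=c$.

*The norm of $M_T$.* We have $\operatorname{tr}V_T\le32\zeta^2m/D=\lambda/64$. Write $\sigma^2=\lambda/64$, so that $\mathbb E_0\|M_T\|_2^2\le\sigma^2$.

For every $\theta\in\mathbb R^D$, the variable $\exp(\theta^TM_T-\theta^TV_T\theta/2)$ has mean one under $\mathbb P_0$. As in the method of mixtures (Abbasi-Yadkori et al., 2011), integrate over $\theta\sim\mathcal N(0,\sigma^{-2}I)$:
$$\mathbb E_0\Big[\det(I+V_T/\sigma^2)^{-1/2}\exp\big(\tfrac12M_T^T(V_T+\sigma^2I)^{-1}M_T\big)\Big]=1.$$
The determinant is at most $e$, and $V_T\preceq\sigma^2I$. Hence $\mathbb E_0e^{16\|M_T\|_2^2/\lambda}\le\sqrt e$. The event $E=\{\|M_T\|_2>\sqrt\lambda/2\}$ therefore has probability at most $\sqrt e\,e^{-4\lambda}$. By Cauchy–Schwarz,
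$$\mathbb E_0\big[\|M_T\|_2\mathbf 1_E\big]\le\tfrac14\sqrt\lambda\,e^{-2\lambda}.$$

*Large likelihood ratios.* Let $\Psi=\frac1K\sum_c(z_c^TM_T-\lambda/2)_+$. Outside $E$, (5) with $v=2M_T/\sqrt\lambda$ gives $\Psi\le\sqrt\lambda e^{-2\lambda}$. On $E$, (5) with $v=M_T/\|M_T\|_2$ gives
$$\Psi\le(\sqrt\lambda+2e^{-2\lambda})\|M_T\|_2\le2\sqrt\lambda\|M_T\|_2.$$
Thus $\mathbb E_0\Psi\le(\sqrt\lambda+\lambda/2)e^{-2\lambda}\le\lambda e^{-2\lambda}$.

Each process $(z_c^TM_t-\lambda/2)_+$ is a nonnegative submartingale under $\mathbb P_0$, and $\ell^c_t\le z_c^TM_t$. Let $E_c=\{\max_{t\le T}\ell_t^c\ge\lambda\}$. Doob's maximal inequality gives
$$\frac1K\sum_c\mathbb P_0(E_c)\le\frac2\lambda\,\mathbb E_0\Psi\le2e^{-2\lambda}.$$
By continuity, the likelihood ratio equals $e^\lambda$ when $\ell^c$ first reaches $\lambda$. Optional stopping gives $\mathbb P_c(E_c)=e^\lambda\mathbb P_0(E_c)$. Therefore
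$$\frac1K\sum_c\mathbb P_c(E_c)\le2e^{-\lambda}.\tag{6}$$

*The output.* Outside $E_c$ we have $d\mathbb P_c/d\mathbb P_0\le e^\lambda$. Let $\Sigma=\sum_cY_c$. Splitting according to $\{\Sigma>10\}$ and $E_C$, and using (6),
$$\mathbb EY_C\le\Pr[\Sigma>10]+2e^{-\lambda}+\frac{e^\lambda}K\,\mathbb E_0\big[\Sigma\,\mathbf 1\{\Sigma\le10\}\big]\le\frac{\mathbb E\Sigma}{10}+2e^{-\lambda}+10e^{-3\lambda}.$$
For large $\lambda_0$, we may take $\alpha_1=\alpha_2=1/10$. ∎

### C.4 Proof of Theorem 5

Put $\Lambda_*=\min\{r,\Lambda\}$. A maximum of two bounds is at least half their sum. So, by Lemma 7, it suffices to find an instance with $\mathbb EN=\Omega(r\Lambda_*/\zeta^2)$. Fix a sufficiently large universal constant $\Lambda_0$.

*Case $\Lambda_*\le\Lambda_0$.* Let $K=\lfloor n/\kappa\rfloor\ge2$. If $d<K$, then $r=d=\nu$ and Lemma 7 suffices. Otherwise take $q=\min\{\kappa,\lfloor d/K\rfloor\}$, which satisfies $qK\ge r/2$. Lemmas 8 and 9 give $\mathbb EN=\Omega(r/\zeta^2)$.

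*Case $\Lambda_*>\Lambda_0$.* Since $\Lambda>1$, we have $r<n$ and hence $r=d$. Set
$$q=\min\{\kappa,\lfloor d/\Lambda_*\rfloor\},\qquad D=\lfloor d/q\rfloor,\qquad\lambda=2^{-20}\Lambda_*.$$
Then $qD\ge d/2$ and $\Lambda_*/2\le D\le\max\{d/\kappa,2\Lambda_*\}$. In particular, $\lambda_0\le\lambda\le2^{-19}D$. Furthermore,
$$\frac n{\kappa D}\ge\min\Big\{\frac nd,\frac n{2\kappa\Lambda_*}\Big\}\ge\frac{e^{\Lambda_*-1}}{2\Lambda_*}\ge2e^{4\lambda},$$
so $K=\lceil De^{4\lambda}\rceil\le n/\kappa$. Lemmas 8 and 11 give
$$\mathbb EN\ge\frac{qD\lambda}{250\cdot2048\,\zeta^2}=\Omega(d\Lambda_*/\zeta^2).$$
Substituting $\zeta=100\epsilon/\kappa$ and restoring $R$ completes the proof. ∎

## D Technical Lemmas

**Proof of Proposition 1.** Write $y=Xw+\xi$, and let $\Pi=XX^+$, an orthogonal projection. For $v=X^Tc$,
$$v^T(\hat w-w)=c^T\Pi\xi.\tag{7}$$
The vector $\Pi c$ is fixed before the batch and has norm at most $\|c\|_2$. Conditioning successively on the noise terms proves the first claim. The smallest possible $\|c\|_2$ is $\|v\|_{(X^TX)^{-1}}$, which proves the second. ∎

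**Lemma 12** (Bhaskara et al., 2023, Theorem 3.6; the notion is due to Hazan and Karnin, 2016). *A finite set of vectors whose span has dimension at most $r$ has a spanner of length at most $3r$, and one can be computed in polynomial time.*

**Lemma 13** (Kaufmann et al., 2016, Lemma 1 and their bound on the binary relative entropy). *Consider two bandit models with finitely many Gaussian arms of variance one and means $\mu_i$ and $\mu'_i$. Suppose an algorithm stops almost surely, after $N_i$ pulls of arm $i$. Let $\delta\le1/2$. If an event determined at stopping has probability at least $1-\delta$ under $\mu$ and at most $\delta$ under $\mu'$, then*
$$\sum_i\mathbb E_\mu[N_i]\,\frac{(\mu_i-\mu_i')^2}2\ge\log\frac1{2.4\delta}.$$

**Lemma 14.** *Let $z_1,\dots,z_K$ be bounded i.i.d. random vectors, and let $\psi:\mathbb R\to\mathbb R$ be 1-Lipschitz. Then*
$$\mathbb E\sup_{\|v\|_2\le1}\Big(\frac1K\sum_c\psi(v^Tz_c)-\mathbb E\psi(v^Tz_1)\Big)\le2\sqrt{\frac{\mathbb E\|z_1\|_2^2}K}.$$

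*Proof.* Let $\varepsilon_c$ be independent uniform signs. Symmetrization and contraction (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9) bound the left side by
$$\frac2K\,\mathbb E\sup_{\|v\|_2\le1}\sum_c\varepsilon_c\psi(v^Tz_c)\le\frac2K\,\mathbb E\Big\|\sum_c\varepsilon_cz_c\Big\|_2.$$
Jensen's inequality finishes the proof. ∎
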